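# Optimal convergence rates of noisy Bayesian optimization with expected improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) is often run on noisy data with the best observation as its incumbent. For objectives drawn from the Gaussian process prior, Wang, Wang, Chiang and Petra bounded the excess of the best observation over the global minimum by a negative power of the sample size $t$. We show that the expected positive part of this error is stretched-exponentially small, and we determine the order of the exponent. First, for Matérn kernels of any smoothness $\nu$ in dimension $d$, it is at most $\exp(-c(t\log t)^{2\nu/(4\nu+d)})$, uniformly over bounded noise levels. Second, at a fixed noise level the exponent rises to $t^{2\nu/(2\nu+d)}\log t$, and for the squared exponential kernel it is $t(\log\log t)^{d+1}/(\log t)^d$. Third, no sampling policy improves these exponents by more than a constant factor. For Matérn kernels the bounds match at every bounded noise level down to a stretched-exponentially small one.

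## 1. Introduction

Bayesian optimization (BO) addresses the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
where $C\subset\mathbb R^d$ is compact and $f$ is costly to evaluate. It places a Gaussian process (GP) prior on $f$ and selects each sample by maximizing an acquisition function. Expected improvement (EI) [8] is a standard choice, and we call the resulting algorithm GP-EI.

One line of theory studies the error $r_t=y_t^+-f^*$, where $y_t^+$ is the smallest of $t$ observations and $f^*=\min_Cf$. Bull [3] proved polynomial rates for exact observations of a function in the reproducing kernel Hilbert space (RKHS). Wang, Wang, Chiang and Petra [15] considered objectives drawn from the prior, observed with Gaussian noise of variance $\sigma^2$. Their main result [15, Theorems 4.6 and 4.9] bounds $r_t$, with probability $1-\delta$, by
$$\mathcal O\big(t^{-1/2}\log^{(d+1)/2}t\big)\quad\text{and}\quad\mathcal O\big((t^{-1}\log t)^{\nu/(2\nu+d)}\big)\tag{1.2}$$
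for squared exponential (SE) and Matérn kernels, respectively. The sequel [16] shows that the same algorithm has either sublinear cumulative regret or a polynomially small $r_t$. We know of no faster published rate for $r_t$ under noisy GP-EI.

A second line changes the criterion or the algorithm. Cumulative regret is bounded in [16] for posterior-mean incumbents and in [17] for exact observations. A version of EI with replications has polynomial simple regret [18]. With exact observations, purpose-built algorithms converge faster than any polynomial on smooth paths [5] and on Brownian motion [4, 6].

For fixed $\sigma>0$, unbounded noise drives $r_t$ to $-\infty$ under every sampling rule. A bound at fixed $\delta$ and fixed $\sigma$ therefore eventually holds for any algorithm, and what matters is the dependence on these two parameters. We study the Bayes risk $\mathbb E\rho_t$ of $\rho_t=\max\{r_t,0\}$, an error measure proposed in [15, Remark 4.3], and we keep track of $\sigma$. For Matérn kernels, put
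$$\Lambda_t(\sigma)=\max\Big\{(t\log t)^{\frac{2\nu}{4\nu+d}},\ \ \sigma^{\frac{2d}{2\nu+d}}\,t^{\frac{2\nu}{2\nu+d}}\log t\Big\}.\tag{1.3}$$

We make three contributions, all for the unmodified algorithm of [15] and without its Lipschitz assumption.

- First, for every $\nu>0$ and $d\ge1$, we prove $\mathbb E\rho_t\le e^{-c\Lambda_t(\sigma)}$, with one constant for all $\sigma\in[0,\bar\sigma]$ (Theorems 4.1 and 4.2).
- Second, for the SE kernel and fixed $\sigma>0$, we prove the same bound with exponent $t(\log\log t)^{d+1}/(\log t)^d$ (Theorem 4.3).
- Third, on the cube we prove lower bounds with exponents of the same order for every policy (Theorem 4.5). The Matérn bound holds whenever $e^{-\Lambda_t(0)}\le\sigma\le\bar\sigma$.

The uniformity in $\sigma$ rests on two estimates. One is an exponential tail bound for the number of near-optimal dyadic cubes of a Matérn field. The other bounds the posterior tail of $r_t$ by the maximal EI.

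Section 2 describes the model and Section 3 proves the preliminary results. Section 4 contains the convergence analysis. Section 5 illustrates the rates, and Section 6 concludes.

## 2. Bayesian optimization and expected improvement

### 2.1. Gaussian process

After rescaling, $C$ is a nonempty compact subset of $[0,1]^d$.

**Assumption 2.1.** The objective $f$ is a continuous centered Gaussian field on $\mathbb R^d$ with covariance $k$, where $k(x,x)=1$. Either $k(x,x')=e^{-|x-x'|^2/(2l^2)}$ (SE), or $k$ has spectral density proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$ (Matérn). In the Matérn case we write $\theta=d/(2\nu)$.

**Assumption 2.2.** The observations are $y_i=f(x_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$, and $0\le\sigma\le\bar\sigma$.

A *policy* chooses each point measurably from the past data and an independent random seed. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the seed and the first $t$ observations. Under $\mathbb P_t$, the field $f$ is Gaussian with mean $\mu_t$ and covariance $k_t\preceq k$. The variance $\sigma_t^2(x)=k_t(x,x)$ depends only on the sample points. It can only increase if observations are removed or made noisier.

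Let $H$ be the RKHS of $k$. For $\sigma>0$,
$$\sigma_t^2(x)=\sup_{0\ne g\in H}\frac{g(x)^2}{\|g\|_t^2},\qquad\|g\|_t^2=\|g\|_H^2+\sigma^{-2}\sum_{i\le t}g(x_i)^2.\tag{2.1}$$
Taking $g=k(x,\cdot)$ gives $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$.

### 2.2. Expected improvement

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. Then
$$EI_s(x)=\mathbb E_s(y_s^+-f(x))_+=\sigma_s(x)\,\tau\Big(\frac{y_s^+-\mu_s(x)}{\sigma_s(x)}\Big).$$
GP-EI starts from $T_0\ge1$ fixed points. At *step* $s\ge T_0$ it samples a maximizer $x_{s+1}$ of $EI_s$ over $C$, with measurable tie-breaking. We write
$$m_s=EI_s(x_{s+1}),\quad a_s=\mu_s(x_{s+1})-y_s^+,\quad b_s=\sigma_s(x_{s+1}),\quad u_s=a_s/b_s.$$
If $m_s>0$, then $b_s>0$, because the variance vanishes only at points already observed without noise.

### 2.3. Additional background

The positive constants $c$ and $K$ may change from line to line, while numbered constants are fixed. Constants, and the thresholds implied by "large", depend only on $d,k,T_0,\bar\sigma$. For the SE kernel they may also depend on $\sigma$. With $\alpha=\min\{\nu,1\}/2$, or $\alpha=1/2$ for SE, we have $\|f(x)-f(x')\|_2\le K|x-x'|^\alpha$.

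A *cube* is a closed dyadic subcube $Q$ of $[0,1]^d$. It has level $j$ if its side is $h_Q=2^{-j}$. A *tree* is a finite set of cubes that contains all ancestors of its members.

We use four standard facts.

**(G1) Dudley and Borell–TIS inequalities [1].** Let $X$ be a continuous centered Gaussian field on a compact subset of $[0,1]^d$, with variance at most one. Then $\mathbb P(\sup X\ge\mathbb E\sup X+u)\le e^{-u^2/2}$ for $u\ge0$. If also $\|X(x)-X(x')\|_2\le A|x-x'|^\alpha$, then $\mathbb E\sup|X|^2\le K\log(2+A)$. The modulus of continuity $\omega_f$ of $f$ on $[0,1]^d$ satisfies $\mathbb E\omega_f(h)\le Kh^{\alpha/2}$.

**(G2) Cameron–Martin formula [2].** For $g\in H$, the law of $f+g$ has density $\exp(\xi(g)-\|g\|_H^2/2)$ with respect to that of $f$. Here $\xi(g)\sim\mathcal N(0,\|g\|_H^2)$ is linear in $g$. For a symmetric Borel set $E$, it follows that $\mathbb P(f-g\in E)\ge e^{-\|g\|_H^2/2}\,\mathbb P(f\in E)$.

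**(G3) Gaussian correlation inequality [10].** Under a centered Gaussian law, closed symmetric convex sets $E,E'$ satisfy $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.

**(G4) Information identity, as in [12].** Let $Y_i$ be $f(z_i)$ plus independent $\mathcal N(0,\eta_i)$ noise, and let $M_{ij}=k(z_i,z_j)/\sqrt{\eta_i\eta_j}$. The mutual information is
$$\mathcal I(f;Y)=\tfrac12\log\det(\mathrm{Id}+M)=\tfrac12\sum_i\log\big(1+\mathrm{Var}(f(z_i)\mid Y_1,\dots,Y_{i-1})/\eta_i\big).$$

## 3. Preliminary results

### 3.1. EI properties

**Lemma 3.1.** We have $0\le EI_s(x)-(y_s^+-\mu_s(x))_+\le\sigma_s(x)$. The function $\tau$ is increasing, and $\Phi(-u-1)\le\tau(-u)\le e^{-u^2/2}$ for $u\ge0$. In particular, $m_s\le b_se^{-u_s^2/2}$ when $u_s\ge0$, and $m_s>e^{-L}$ implies $u_s<\sqrt{2L}$.

*Proof.* For a standard normal $\zeta$ we have $\tau(z)=\mathbb E(z+\zeta)_+$. This gives monotonicity, $z_+\le\tau(z)\le z_++1$, and $\tau(-u)\ge\mathbb P(\zeta\ge u+1)$. The remaining claims follow from $\tau(-u)\le\phi(u)$ and $b_s\le1$. ∎

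Given $L\ge1$ and a horizon $T$, let $\mathcal G$ be the event that $m_s>e^{-L}$ for all $T_0\le s<T$. The next lemma lets us restrict attention to this event.

**Lemma 3.2.** $\mathbb E\rho_T\le K\big(e^{-cL}+\mathbb E[\min\{\rho_T,1\};\mathcal G]\big)^{1/2}$.

*Proof.* Let $S$ be the first step with $m_S\le e^{-L}$, and take an $h$-net of $C$ with at most $Kh^{-d}$ points. On $\mathcal G^c=\{S<T\}$,
$$\rho_T\le\rho_S\le\omega_f(h)+\sum_{z\in\text{net}}(y_S^+-f(z))_+.$$
Each summand has $\mathbb P_S$-mean at most $e^{-L}$. The choice $h=e^{-L/(2d)}$ gives $\mathbb E[\rho_T;\mathcal G^c]\le Ke^{-cL}$. Finally,
$$\mathbb E\rho_T\le\mathbb E\min\{\rho_T,1\}+\|\rho_1\|_2\,\mathbb P(\rho_T>1)^{1/2}\le K(\mathbb E\min\{\rho_T,1\})^{1/2}.\qquad∎$$

Let $\sigma>0$ and $\beta>0$. We call step $s$ *close* if $a_s\le\sigma\beta$, and a *drop* if $y_{s+1}\le y_s^+-\sigma$. Put $p_\beta=\Phi(-\beta-1)$, so that $\log(1/p_\beta)\sim\beta^2/2$ as $\beta\to\infty$.

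**Lemma 3.3.** Let $S\ge T_0$ be a stopping time and $\ell>0$. With $\mathbb P_S$-probability at least $1-e^{-\ell}$, the steps in $[S,T)$ satisfy
$$\#\{\text{close steps}\}\le(2/p_\beta)\big(\ell+\#\{\text{drops}\}\big).$$

*Proof.* Under $\mathbb P_s$ we have $y_{s+1}-y_s^+\sim\mathcal N(a_s,b_s^2+\sigma^2)$. A close step is therefore a drop with probability at least $p_\beta$. Since $1-p_\beta(1-e^{-1})\le e^{-p_\beta/2}$, the product of $\exp(p_\beta/2-\mathbf 1_{\text{drop}})$ over the close steps is a supermartingale. Markov's inequality gives the claim. ∎

### 3.2. Characterizations of the GP prior objective

**Lemma 3.4.** Let $\sigma>0$, $t\le T$ and $\ell\ge K_0\log(2+T/\sigma^2)$, for a suitable constant $K_0$. With $\mathbb P_t$-probability at least $1-2e^{-\ell/8}$, we have $|f-\mu_t|\le\sqrt\ell\,\sigma_t$ on $C$.

*Proof.* By (2.1), the unit-variance field $(f-\mu_t)/\sigma_t$ satisfies (G1) with $A=K(1+T/\sigma^2)^{1/2}$. Its expected supremum is thus at most $\sqrt\ell/2$. Apply Borell–TIS to the field and to its negative. ∎

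In the rest of this section the kernel is Matérn. Fix an integer $n_0>\nu$. Let $\Pi_Q$ be tensor-product polynomial interpolation on the equispaced grid $G_Q$ of $(n_0+1)^d$ points in $Q$.

**Lemma 3.5.** If $g$ is a continuous centered Gaussian field with covariance $\preceq k$, then $\mathbb E\sup_Q|g-\Pi_Qg|^2\le Kh_Q^{2\nu}$.

*Proof.* Write $h=h_Q$, $R=\mathrm{Id}-\Pi_Q$, $e_\omega(x)=e^{i\omega\cdot x}$ and $\lambda=h|\omega|$. For $x,x'\in Q$,
$$|Re_\omega(x)-Re_\omega(x')|\le K\min\{\lambda^{n_0+1},\lambda^\alpha\}\,(|x-x'|/h)^\alpha.$$
For $\lambda\le1$ this follows from Taylor's theorem. For $\lambda>1$ it follows from $|Re_\omega|\le K$ and $h|\nabla Re_\omega|\le K\lambda$.

Integrate the square against the spectral density, which is at most $K|\omega|^{-2\nu-d}$. Since $\alpha<\nu<n_0+1$, we obtain $\|Rg(x)-Rg(x')\|_2\le Kh^\nu(|x-x'|/h)^\alpha$. As $Rg$ vanishes on $G_Q$, (G1) applies after rescaling $Q$. ∎

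Counting steps of large variance goes back to [3], and information bounds on partitions appear in [7]. We need a version for arbitrary trees that loses no logarithm.

**Lemma 3.6.** There are constants $K_1,K_2>1$ such that the following hold for every tree $\mathcal T$.

(a) Let $z_1,\dots,z_n\in C$ and $w\ge1$. Suppose the posterior variance at $z_i$, given observations at $z_1,\dots,z_{i-1}$, is at least $v_i$. Suppose also that $z_i\in Q_i\in\mathcal T$ and $v_i\ge\max\{K_1^2h_{Q_i}^{2\nu},\sigma^2/w\}$. Then $n\le Kw|\mathcal T|$.

(b) If the successive posterior variances along a sequence of $n$ points are all at least $v>0$, then $n\le K(1+\sigma^2/v)v^{-\theta}$.

(c) $\mathbb P\big(\sup_Q|f|\le K_2h_Q^\nu\text{ for all }Q\in\mathcal T\big)\ge e^{-K|\mathcal T|}$.

*Proof.* Let $Z$ consist of auxiliary observations of $f(z)$, for $Q\in\mathcal T$ and $z\in G_Q$, with independent noise of variance $h_Q^{2\nu}$. The field $\tilde f=f-\mathbb E[f\mid Z]$ has variance at most $h_Q^{2\nu}$ on $G_Q$. With Lemma 3.5 this gives
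$$\mathbb E\sup_Q|\tilde f|^2\le Kh_Q^{2\nu}\qquad(Q\in\mathcal T).\tag{3.1}$$
Reveal $Z$ with parents before children, and apply (3.1) to the tree revealed so far. Each coordinate of $Z$ then contributes at most $K$ to the sum in (G4). Hence $\mathcal I(f;Z)\le K|\mathcal T|$.

For (a), let $Y_i$ observe $f(z_i)$ with noise variance $wv_i\ge\sigma^2$. By (G4) and (3.1),
$$\frac n{4w}\le\mathcal I(f;Y)\le\mathcal I(f;Z)+\mathcal I(f;Y\mid Z)\le K|\mathcal T|+\frac{Kn}{K_1^2w}.$$
A large $K_1$ absorbs the last term.

For (b) we may assume $v\le1$. Apply (a) with $w=1+\sigma^2/v$ to the full tree, cut at the first level where $K_1^2h^{2\nu}\le v$.

For (c), (3.1) and (G3) show that $\tilde f$ satisfies the stated inequalities with probability at least $2^{-|\mathcal T|}$ if $K_2$ is large. The law of $\tilde f$ is that of $f$ given $Z=0$. Its density with respect to the prior is $\Psi/\mathbb E\Psi$, where
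$$\Psi=\exp\Big(-\tfrac12\sum_{Q\in\mathcal T}\sum_{z\in G_Q}f(z)^2/h_Q^{2\nu}\Big)\le1.$$
Gaussian integration and (G4) give $\mathbb E\Psi=e^{-\mathcal I(f;Z)}$. The density is thus at most $e^{K|\mathcal T|}$, which proves (c). ∎

Fix a smooth function $0\le\psi\le1$ that equals one on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. For a cube with lower corner $z_Q$, put $g_Q(x)=h_Q^\nu\,\psi((x-z_Q)/h_Q)$.

**Lemma 3.7.** For every finite set $\mathcal S$ of cubes, $\|\sum_{Q\in\mathcal S}g_Q\|_H^2\le K|\mathcal S|$.

*Proof.* The space $H$ is the Sobolev space $H^{\nu'}$ with $\nu'=\nu+d/2$, up to equivalence of norms. Let $F_j$ be the sum of $g_Q$ over the $n_j$ cubes of level $j$ in $\mathcal S$. Bounded overlap gives $\|F_j\|_{H^m}\le K\sqrt{n_j}\,2^{j(m-\nu')}$ for each fixed integer $m\ge0$. Interpolation extends this to real $m\ge0$. For $i\le j$,
$$|\langle F_i,F_j\rangle_{H^{\nu'}}|\le\|F_i\|_{H^{2\nu'}}\|F_j\|_{L^2}\le K(n_i+n_j)2^{-(j-i)\nu'}.$$
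Summing over $i$ and $j$ proves the lemma. ∎

For $L,u\ge1$, define the tree of near-optimal cubes
$$\mathcal O_L(u)=\Big\{Q:\ uh_Q^\nu\ge e^{-L},\ \min_{Q\cap C}f\le f^*+uh_Q^\nu\Big\}.$$
Let $i$ be the least integer with $2^{i\nu}\ge u$. The $i$th ancestor of a member of $\mathcal O_L(u)$, or the root if there is none, belongs to $\mathcal O_L(1)$. Therefore
$$|\mathcal O_L(u)|\le Ku^{2\theta}|\mathcal O_L(1)|.\tag{3.2}$$

For Brownian motion, the expected number of near-optimal dyadic points is bounded in [6]. We obtain an exponential tail for all Matérn fields, using the multivalued-map principle familiar from percolation.

**Lemma 3.8.** There is a constant $K_3$ such that the event $\mathcal B=\{|\mathcal O_L(1)|>K_3L\}$ has probability at most $e^{-2L}$.

*Proof.* Choose an integer $J$ with $\sum_{i\ge1}2^{-iJ\nu}\le1/4$. Color each cube by its level modulo $J$ and by $z_Q/h_Q$ modulo 2. There are $M=2^dJ$ colors. Distinct cubes of the same level and color have bumps $g_Q$ with disjoint supports.

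Fix a color and a number $y$. Let $\mathcal D$ be the set of cubes of that color with $h_Q^\nu\ge e^{-L}$. For continuous $\varphi$ and for $\mathcal S\subseteq\mathcal D$, put
$$\mathcal A(\varphi)=\Big\{Q\in\mathcal D:\min_{Q\cap C}\varphi\le y+2h_Q^\nu\Big\},\qquad E_{\mathcal S}=\Big\{\varphi:\min_C\varphi\ge y,\ \mathcal S\subseteq\mathcal A(\varphi)\Big\},$$
and let $g_{\mathcal S}=4\sum_{Q\in\mathcal S}g_Q$.

We claim that the translates $E_{\mathcal S}-g_{\mathcal S}$ are pairwise disjoint. Suppose $\varphi-g_{\mathcal S}=\varphi'-g_{\mathcal S'}$ with $\varphi\in E_{\mathcal S}$, $\varphi'\in E_{\mathcal S'}$ and $\mathcal S\ne\mathcal S'$. Take a largest cube $Q$ in the symmetric difference, say $Q\in\mathcal S$. On $Q$,
$$\varphi'\le\varphi-4h_Q^\nu+4h_Q^\nu\sum_{i\ge1}2^{-iJ\nu}\le\varphi-3h_Q^\nu.$$
This gives $\min_C\varphi'<y$, a contradiction.

Hence $\sum_{\mathcal S}\mathbb P(f+g_{\mathcal S}\in E_{\mathcal S})\le1$. Write $\xi_Q=\xi(4g_Q)$. By (G2) and Lemma 3.7, the term for $\mathcal S$ is at least $\mathbb E[\mathbf 1_{E_{\mathcal S}}(f)\prod_{Q\in\mathcal S}e^{\xi_Q-K}]$. Summing over $\mathcal S$ yields
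$$\mathbb E\Big[\mathbf 1\{f^*\ge y\}\prod_{Q\in\mathcal A(f)}\big(1+e^{\xi_Q-K}\big)\Big]\le1.\tag{3.3}$$

Let $n$ be a multiple of $M$. There are at most $2^{2^dn}$ trees with $n$ cubes, and each has $2^n$ subsets. By Lemma 3.7, $\sum_{Q\in\mathcal S}\xi_Q$ has variance at most $K|\mathcal S|$. So there is a constant $K'$ such that, with probability at least $1-e^{-n}$, every subset of size $n/M$ of every such tree has average $\xi_Q$ at least $-K'$.

Suppose this holds and $|\mathcal O_L(1)|\ge n$. Some subtree of size $n$ contains $n/M$ cubes of one color. These cubes lie in $\mathcal A(f)$ when $y$ is the largest point of $e^{-L}\mathbb Z$ not exceeding $f^*$. By convexity of $\log(1+e^x)$, the product in (3.3) is then at least $e^{cn}$. Markov's inequality and a union bound over the color and $y$ give
$$\mathbb P(|\mathcal O_L(1)|\ge n)\le e^{-n}+\mathbb P(|f^*|>n)+Kne^{L}e^{-cn}.$$
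Take $n$ to be a sufficiently large multiple of $\lceil L\rceil$. ∎

The next lemma passes from the pointwise quantity $m_s$ to the global error, at a cost that is only linear in $L$.

**Lemma 3.9.** Fix $\kappa\in(0,1)$. If $m_s>e^{-L}$ and $\mathbb P_s(\mathcal B)\le1/8$, then
$$\mathbb P_s(r_s\ge q)\le K_\kappa L\,(m_s/q)^{1-\kappa}\qquad\text{for all }q>0.$$

*Proof.* We may assume that $q$ is at least a $\mathbb P_s$-median of $r_s$. Indeed, the bound at the median makes the right side at least $1/2$ for all smaller $q$, so doubling $K_\kappa$ covers those. We may also assume $q\ge20m_s$.

Define $u\ge1$ by $\Phi(-u)=2m_s/q$. Markov's inequality gives $\mathbb P_s(f(x)\le y_s^+-q/2)\le\Phi(-u)$ for all $x\in C$. Therefore
$$W(x):=\mu_s(x)-y_s^++q\ge u\sigma_s(x)+q/2.$$
In particular, $\mathcal S=\{Q:\min_{Q\cap C}W\le uh_Q^\nu\}$ is a tree, and its members satisfy $uh_Q^\nu\ge e^{-L}$.

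Let $Q\in\mathcal S$, and let $z$ minimize $W$ on $Q\cap C$. Then $\sigma_s(z)\le h_Q^\nu$. So, with probability at least $\Phi(2)>7/8$, we have $f(z)\le y_s^+-q+3uh_Q^\nu$. If also $r_s\le q$, then $Q\in\mathcal O_L(3u)$. Thus
$$\mathbb P_s\big(Q\in\mathcal O_L(3u),\ \mathcal B^c\big)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$
Summing over $Q$ and using (3.2) gives $|\mathcal S|\le Ku^{2\theta}L$.

The maximal cubes outside $\mathcal S$ cover $C$, and there are at most $1+2^d|\mathcal S|$ of them. Let $Q$ be one that meets $C$. On $Q\cap C$ we have $W\ge u\varsigma$, where $\varsigma=\max\{\sigma_s,h_Q^\nu\}$.

Put $g=\mu_s-f$. By Lemma 3.5, $(g-\Pi_Qg)/\varsigma$ has bounded variance and bounded expected supremum. Hence $\Pi_Qg/\varsigma$ also has bounded variance. It is a linear function of $(n_0+1)^d$ independent standard normals, so its expected supremum is bounded too. Borell–TIS now gives
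$$\mathbb P_s\Big(\sup_{Q\cap C}g/\varsigma\ge u\Big)\le e^{-(u-K)_+^2/2}.$$
The event $r_s\ge q$ requires $g\ge W$ somewhere on $C$. Therefore
$$\mathbb P_s(r_s\ge q)\le KLu^{2\theta}e^{-(u-K)_+^2/2}\le K_\kappa L\,\Phi(-u)^{1-\kappa}.\qquad∎$$

## 4. Convergence analysis for GP-EI

Theorem 4.1 gives a bound that does not depend on the noise level. Theorems 4.2 and 4.3 give the faster rates at larger noise levels, and Theorem 4.5 shows that these rates are optimal.

### 4.1. Convergence uniformly in the noise level

**Theorem 4.1.** For a Matérn kernel, there are $c>0$ and $t_0$ such that GP-EI satisfies
$$\mathbb E\rho_t\le\exp\big(-c\,(t\log t)^{2\nu/(4\nu+d)}\big)\qquad\text{for all }t\ge t_0\text{ and all }\sigma\in[0,\bar\sigma].$$

*Proof.* Let $L$ be large and $T\le L^{3+\theta}$. Put $A=100(3+\theta)$ and $\ell_0=A\log L$. Fix $\kappa\in(0,1/8]$ with $(6A+7)\kappa\le\theta/2$.

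Call a step $s<T$ *regular* if $m_s>e^{-L}$ and $\mathbb P_s(\mathcal B)\le e^{-L}$. By Lemma 3.8 and Doob's inequality, the second condition holds at all steps with probability at least $1-e^{-L}$.

At a regular step, Lemma 3.9 gives $\mathbb P_s(\rho_s\ge q)\le(L^{1+2\kappa}m_s/q)^{1-\kappa}$. Integrating this tail yields
$$U_s:=\mathbb E_s\rho_s^{1-2\kappa}\le KL\,m_s^{1-2\kappa},\qquad V_s:=\mathbb E_s\rho_s^{1/2}\le L\,m_s^{1/2}.\tag{4.1}$$
Since $\rho_s$ is nonincreasing, $U_s$, $V_s$ and $V_s^{1/2}$ are supermartingales.

A regular step has *type* $0$ if $u_s\le\sqrt{\ell_0}$. Otherwise it has *type* $\ell$, where $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ and $\ell<u_s^2\le2\ell$. Lemma 3.1 shows that $\ell<2L$. We show that having too many steps of any one type makes the risk small.

**Case 1: steps of type 0.** Lemma 3.1 gives $m_s\ge L^{-A}b_s$. The improvement $I=(y_s^+-f(x_{s+1}))_+$ thus satisfies $\mathbb E_sI=m_s$ and $(\mathbb E_sI^2)^{1/2}\le2L^Am_s$.

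For $q=L^{3A+3}m_s$, the tail bound gives $\mathbb P_s(\rho_s>q)\le L^{-2A}/16$. By Cauchy–Schwarz, $\mathbb E_s[I;\rho_s\le q]\ge m_s/2$.

The event $\epsilon_{s+1}\le0$ has probability at least $1/2$ and is independent of $f$ and the past. On it, $\rho_{s+1}\le\rho_s-I$. By concavity and (4.1),
$$U_s-\mathbb E_sU_{s+1}\ge\frac{1-2\kappa}{4}\,m_sq^{-2\kappa}\ge L^{-1-(6A+7)\kappa}U_s.$$
Consequently, if $N_s$ counts the steps of type 0 before time $s$, then $U_s\exp(N_sL^{-1-\theta/2})$ is a supermartingale. It follows that
$$\mathbb E\big[\min\{\rho_T,1\};\,N_T\ge L^{2+\theta/2}\big]\le Ke^{-L}.\tag{4.2}$$

**Case 2: steps of type $\ell$.** Put $n=\lceil K_4L\ell^{1+\theta}/\log L\rceil$, with $K_4$ chosen below. Let $S_j$ be the time of the $(jn+1)$th step of type $\ell$, or $\infty$ if there is none. These are stopping times.

Fix $j$ and work on $\{S_j<\infty\}$. Write $S=S_j$, $S'=S_{j+1}$ and $q=e^{\ell/4}V_S^2$, which is positive because $m_S>0$. Let $F$ be the event that $S'<\infty$ and all $n$ steps of type $\ell$ in $[S,S')$ have $b_s\ge q$. We claim that
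$$\mathbb P_S(F)\le4e^{-\ell/8}.\tag{4.3}$$

Each of the following statements fails with $\mathbb P_S$-probability at most $e^{-\ell/8}$.

1. $\rho_S\le q$, by Markov's inequality.
2. $\mathcal B$ does not occur, because $S$ is regular.
3. For all $s\in[S,T)$, both $f(x_{s+1})\le\mu_s(x_{s+1})+\sqrt\ell\,b_s$ and $\epsilon_{s+1}\ge-\sigma\sqrt\ell$. The failure probability is at most $2Te^{-\ell/2}$.
4. If $\sigma>0$, the conclusion of Lemma 3.3 holds with $\beta=\sqrt{\log L}$.

Assume all four, and count the steps $s\ge S$ of type $\ell$ with $b_s\ge q$. For $\sigma=0$, none of them is regarded as close.

*Case 2.1: the step is not close.* Then $2\ell b_s^2\ge a_s^2>\sigma^2\log L$, so $b_s^2\ge\sigma^2/w$ with $w=2\ell/\log L$. Statements 1 and 3 give
$$f(x_{s+1})-f^*\le q+a_s+\sqrt\ell\,b_s\le4\sqrt\ell\,b_s.$$
Let $Q$ be a largest cube containing $x_{s+1}$ with $K_1h_Q^\nu\le b_s$. Then $e^{-L}<m_s\le b_s\le2^\nu K_1h_Q^\nu$, so $Q\in\mathcal O_L(2^{\nu+2}K_1\sqrt\ell)$. By Lemma 3.6(a), (3.2) and statement 2, there are at most $Kw\ell^\theta L$ such steps.

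*Case 2.2: the step is close.* Then $\sqrt\ell\,b_s<a_s\le\sigma\sqrt{\log L}$, so $q\le b_s\le\sigma$. Hence $y_S^+\le f^*+\sigma$, while all later observations are at least $f^*-\sigma\sqrt\ell$. There are therefore at most $1+\sqrt\ell$ drops in $[S,T)$. Since $p_\beta\ge L^{-2/3}$, statement 4 allows at most $6\ell L^{2/3}$ close steps.

For large $K_4$, the two counts add up to less than $n$. This proves (4.3).

Now let $R\ge S$ be the first step of type $\ell$ with $b_R<q$. On $\{R<\infty\}$ we have $m_R\le qe^{-\ell/2}$, so (4.1) gives
$$V_R\le Le^{-\ell/8}V_S\le e^{-\ell/9}V_S.$$
The event $\{S'<\infty\}$ is contained in $\{R<S'\}\cup F$. Optional stopping on the first event and Cauchy–Schwarz on the second give
$$\mathbb E_S\big[V_{S'}^{1/2};S'<\infty\big]\le\big(e^{-\ell/18}+2e^{-\ell/16}\big)V_S^{1/2}\le e^{-\ell/20}V_S^{1/2}.$$
Iterate this $j=\lceil20L/\ell\rceil$ times. Since $\mathbb E_{S_j}\min\{\rho_T,1\}\le\min\{V_{S_j},1\}\le V_{S_j}^{1/2}$,
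$$\mathbb E\big[\min\{\rho_T,1\};\,S_j<\infty\big]\le Ke^{-L}.\tag{4.4}$$
If instead $S_j=\infty$, there are at most $jn\le KL^2\ell^\theta/\log L$ steps of type $\ell$.

**Combining the cases.** There are at most $K\log L$ types. Outside the events in (4.2) and (4.4), the number of regular steps is at most
$$L^{2+\theta/2}+\sum_\ell KL^2\ell^\theta/\log L\le KL^{2+\theta}/\log L.$$
Take $T=\lceil K_5L^{2+\theta}/\log L\rceil$, with $K_5$ so large that $T-T_0$ exceeds this number. On $\mathcal G$, all steps are regular except on an event of probability at most $e^{-L}$. Hence $\mathbb E[\min\{\rho_T,1\};\mathcal G]\le Ke^{-L}\log L$, and Lemma 3.2 gives $\mathbb E\rho_T\le e^{-cL}$.

Given a large $t$, let $L$ be a small multiple of $(t\log t)^{1/(2+\theta)}$. Then $T\le t$, and so $\rho_t\le\rho_T$. ∎

### 4.2. Convergence rates at larger noise levels

**Theorem 4.2.** For a Matérn kernel, there are $c>0$ and $t_0$ such that GP-EI satisfies
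$$\mathbb E\rho_t\le e^{-c\Lambda_t(\sigma)}\qquad\text{for all }t\ge t_0\text{ and all }\sigma\in[0,\bar\sigma].$$

*Proof.* Write $T=t$. By Theorem 4.1, we may assume that the second term in (1.3) is the larger. Put
$$L=c_1(\sigma^{2\theta}T)^{1/(1+\theta)}\log T,\qquad\beta^2=\frac{\theta}{2+\theta}\log T,$$
with $c_1$ small. For large $T$ we have $L\ge T^{1/(2+\theta)}$ and $\sigma^{2\theta}T\ge1$. By Lemma 3.2, it suffices to prove $\mathbb P(\mathcal G)\le2e^{-L}$.

*Steps that are not close.* On $\mathcal G$, such a step has $b_s^2\ge\sigma^2\beta^2/(2L)$. By Lemma 3.6(b), their number is at most
$$K(L/\log T)^{1+\theta}\sigma^{-2\theta}=Kc_1^{1+\theta}T\le T/2,$$
once $c_1$ is small enough.

*Drops.* Put $\Delta=3\sigma\sqrt L$. By Lemma 3.4 and a union bound, with probability at least $1-e^{-L}$ we have $|f-\mu_s|\le3\sqrt L\,\sigma_s$ on $C$ and $|\epsilon_s|\le\Delta$ for all $s\le T$. We work on this event.

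Suppose $b_s\le\sigma$ and $\sigma_s(x)\le\sigma$. Lemma 3.1 and $EI_s(x)\le m_s$ give $\min\{y_s^+,\mu_s(x_{s+1})\}\le\mu_s(x)+\sigma$. Therefore
$$y_{s+1}^+\le f(x)+4\Delta.\tag{4.5}$$

Divide time into stages $[S_i,S_{i+1})$. Here $S_0=T_0$, and $S_{i+1}$ is the first index $j$ with $y_j<y_{S_i+1}^+-5\Delta$. If $S_{i+1}\le T$, then (4.5) fails for $s=S_i$ and $x=x_{S_{i+1}}$. So one of the points $x_{S_i+1}$ and $x_{S_{i+1}}$ has $\sigma_{S_i}>\sigma$.

Choose one such point from each completed stage. The points chosen earlier have all been observed by time $S_i$, so Lemma 3.6(b) applies with $v=\sigma^2$. There are thus at most $K\sigma^{-2\theta}$ stages. Each stage contains at most $2+5\Delta/\sigma$ drops, so there are at most $K\sqrt L\,\sigma^{-2\theta}$ drops in all.

*Close steps.* By Lemma 3.3, outside a further event of probability $e^{-L}$, the number of close steps is at most
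$$\frac{KL\sigma^{-2\theta}}{p_\beta}\le\frac{KT(\log T)^{1+\theta}}{L^\theta p_\beta}\le T^{1-\frac{\theta}{2(2+\theta)}+o(1)},$$
uniformly in $\sigma$.

For large $T$, the counts of close and other steps add up to less than $T-T_0$. So $\mathcal G$ can occur only on the two exceptional events. ∎

For the SE kernel, put
$$D_t=\Big(\frac{\log t}{\log\log t}\Big)^d,\qquad\Lambda_t^{\rm SE}=\frac{t\log D_t}{D_t}\asymp\frac{t(\log\log t)^{d+1}}{(\log t)^d}.$$

**Theorem 4.3.** For the SE kernel and fixed $\sigma>0$, GP-EI satisfies $\mathbb E\rho_t\le\exp(-c\Lambda_t^{\rm SE})$ for all large $t$.

*Proof.* Write $T=t$. We first prove a counting bound by low-rank truncation, in the manner of [14]. Let $w\ge1$ and $R\ge2$. Suppose $n$ steps in $[S,T)$ satisfy $wb_s^2\ge\sigma^2$ and $\sigma_S^2(x_{s+1})\le Rb_s^2$. We claim that
$$n\le KwD_T\log R.\tag{4.6}$$

Expand the factor $e^{x\cdot x'/l^2}$ of $k$ in its power series, and cut it after degree $j=\lceil2\log T/\log\log T\rceil$. This writes $k=k'+k''$, with both parts positive semidefinite. The rank $D$ of $k'$ is at most $KD_T$. On $C$ we have $k''(x,x)\le(d/l^2)^j/j!\le\sigma^2/T$ for large $T$.

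Index the matrix $M_{ss'}=k_S(x_{s+1},x_{s'+1})/(wb_sb_{s'})$ by the $n$ steps. Its trace is at most $nR/w$. Since $k_S\preceq k'+k''$, Weyl's inequalities show that its eigenvalues beyond the first $D$ sum to at most one. Applying (G4) to $k_S$, and then Jensen's inequality, gives
$$\frac n{2w}\le\log\det(\mathrm{Id}+M)\le D\log\Big(1+\frac{nR}{wD}\Big)+1.$$
This implies (4.6).

Now put $L=c_1\Lambda_T^{\rm SE}$, $\beta^2=\log D_T$ and $\ell_0=L/\log T$, so that $LD_T/\beta^2=c_1T$. The constants $K$ below do not depend on $c_1$. On $\mathcal G$, every step belongs to one of three classes.

*Close steps.* The number of drops is at most $2(\sup_C|f|+\max_{i\le T}|\epsilon_i|)/\sigma$. This is at most $L$ with probability at least $1-e^{-L}$. Outside a further event of probability $e^{-L}$, Lemma 3.3 bounds the number of close steps by $4L/p_\beta=LD_T^{1/2+o(1)}=o(T)$.

*Other steps with $u_s^2\le\ell_0$.* Apply (4.6) with $S=0$, $w=\ell_0/\beta^2$ and $R=2+T/\sigma^2$. There are at most $Kc_1T$ such steps.

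*Other steps with $\ell_0<u_s^2\le2L$.* Group these steps into consecutive blocks. A block starting at $S$ has height $\ell=u_S^2$. It ends when it contains $\lceil K_6\ell D_T/\beta^2\rceil$ steps, in which case it is *full*. It ends earlier if the next step of this class has $u_s^2>4\ell$, and that step starts the next block.

We show that a block is full with $\mathbb P_S$-probability at most $e^{-c\ell}$. First,
$$\mu_S(x)-y_S^+\ge\tfrac34\sqrt\ell\,\sigma_S(x)\qquad(x\in C).$$
Otherwise, since $\ell/\log T\to\infty$, we would have $EI_S(x)\ge(1+T/\sigma^2)^{-1/2}\tau(-\frac34\sqrt\ell)>e^{-\ell/2}\ge m_S$.

By Lemma 3.4 and a union bound, the following hold with $\mathbb P_S$-probability at least $1-e^{-c\ell}$: $f\ge\mu_S-\frac14\sqrt\ell\,\sigma_S$ on $C$, and $f(x_{s+1})\le\mu_s(x_{s+1})+\sqrt\ell\,b_s$ for all $s\in[S,T)$. Every step of the block then satisfies
$$\tfrac12\sqrt\ell\,\sigma_S(x_{s+1})\le f(x_{s+1})-y_S^+\le f(x_{s+1})-y_s^+\le3\sqrt\ell\,b_s.$$
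So (4.6) applies with $R=36$ and $w=4\ell/\beta^2$. For large $K_6$, the block is not full.

Let $\Sigma$ be the total height of the full blocks. Conditioning on successive blocks gives $\mathbb Ee^{c\Sigma/2}\le(1+e^{-c\ell_0/2})^T\le2$. Hence $\Sigma\le KL$ with probability at least $1-e^{-L}$.

A block that is not full is either the last one or is followed by a block at least four times as high. The total height of all blocks is thus at most $\frac43(\Sigma+2L)\le KL$. This class therefore has at most $Kc_1T$ steps.

For small $c_1$, the three classes contain fewer than $T-T_0$ steps. Hence $\mathbb P(\mathcal G)\le3e^{-L}$, and Lemma 3.2 finishes the proof. ∎

### 4.3. Lower bounds and comparative analysis

In this subsection $C=[0,1]^d$, $\sigma>0$, and the policy is arbitrary. It may depend on $t$ and $\sigma$.

**Lemma 4.4.** Let $U\subseteq C$ be compact, and suppose every design of size $t$ has $\max_U\sigma_t^2\ge v$. If $0<\sigma\beta\le a$, then
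$$\mathbb P(r_t\ge a)\ge\pi^2e^{-16a^2/v},\qquad\text{where }\pi=\Phi(\beta)^t\,\mathbb P\big(f\ge-a\text{ on }C,\ f\le a\text{ on }U\big).$$

*Proof.* Let $z$ maximize $\sigma_t$ on $U$. If $f$ satisfies the two inequalities and all $\epsilon_i\ge-\sigma\beta$, then $f(z)\le y_t^++3a$. Define $X$ by $\Phi(X)=\mathbb P_t(f(z)\le y_t^++3a)$, so that $\mathbb E\Phi(X)\ge\pi$. With $\chi=4a/\sqrt v$,
$$\mathbb P_t(r_t\ge a)\ge\mathbb P_t(f(z)\le y_t^+-a)\ge\Phi(X-\chi)\ge e^{-\chi^2}\Phi(X)^2.$$
The last step is Cauchy–Schwarz applied to $\Phi(X)=\int_{-\infty}^{X-\chi}e^{-\chi\zeta-\chi^2/2}\phi(\zeta)\,d\zeta$. Take expectations and use Jensen's inequality. ∎

**Theorem 4.5.** For all large $t$, every policy satisfies the following.

(a) For a Matérn kernel and every $\sigma\in[e^{-\Lambda_t(0)},\bar\sigma]$, both $\mathbb E\rho_t$ and $\mathbb P(r_t>0)$ are at least $e^{-K\Lambda_t(\sigma)}$.

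(b) For the SE kernel and fixed $\sigma>0$, both are at least $\exp(-K\Lambda_t^{\rm SE})$.

*Proof.* (a) We place the minimum in a flat well. We then bound the variance there with a bump function, as is customary in minimax lower bounds [3, 11].

Put $L=\Lambda_t(\sigma)$, $\beta=\sqrt{2\log t}$ and $\lambda=\sigma\beta\ge e^{-L}$. Then $\Phi(\beta)^t\ge1/2$. Let $n\ge0$ be the least integer with $2^{-n\nu}\le\lambda$, so that $n\le KL$. Put $J=\max\{0,\,n-\lceil d^{-1}\log_2L\rceil\}$ and $Q_j=[0,2^{-j}]^d$.

Let $\mathcal S$ consist of the children of $Q_j$ other than $Q_{j+1}$, for $0\le j<J$. Let $\mathcal T$ consist of $\mathcal S$, the cubes $Q_0,\dots,Q_J$, and all descendants of $Q_J$ down to level $n$. This is a tree with $|\mathcal T|\le KL$.

Put $g=K_2\sum_{Q\in\mathcal S}g_Q$. This function is nonnegative and vanishes on $U=Q_{J+1}$. By Lemmas 3.6(c) and 3.7 and by (G2), with probability at least $e^{-KL}$,
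$$\sup_Q|f-g|\le K_2h_Q^\nu\qquad\text{for all }Q\in\mathcal T.$$
Set $a=K_2\lambda$. On this event, $f\ge0$ on the cubes of $\mathcal S$, $f\ge-a$ on $Q_J$, and $f\le a$ on $U$. Since $\mathcal S$ and $Q_J$ cover $C$, we get $\pi\ge e^{-KL}$.

Let $h$ be the largest power of $1/2$ with $h^\nu\le\lambda/\sqrt L$. For large $t$ we have $h\le2^{-J-1}$. Treating $J=0$ and $J>0$ separately, the number $M$ of cubes of side $h$ in $U$ satisfies
$$M\ge cL^\theta\min\{L,\lambda^{-2\theta}\}.$$
The two terms of (1.3) give $L^{2+\theta}\ge t\log t$ and $L^{1+\theta}\lambda^{-2\theta}\ge c\,t\log t$. Hence $ML\ge c\,t\log t$.

One of these $M$ cubes has at most $2^dt/M$ sample points in the support of $g_Q$. Using $h^{-\nu}g_Q$ in (2.1) gives
$$\big(\max_U\sigma_t^2\big)^{-1}\le Kh^{-2\nu}+\frac{2^dt}{M\sigma^2}\le\frac{KL}{\lambda^2}.$$
Lemma 4.4 now yields $\mathbb P(r_t\ge a)\ge e^{-KL}$. Since $a\ge e^{-L}$, both claims follow.

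(b) Put $n=\lfloor\log t/(2d\log\log t)\rfloor$. Consider the $n^d$-dimensional space of functions
$$g(x)=e^{-|x|^2/(2l^2)}\sum_{\mathbf j\in\{0,\dots,n-1\}^d}c_{\mathbf j}x^{\mathbf j}.$$
By [13], $\|g\|_H^2=\sum c_{\mathbf j}^2\,l^{2|\mathbf j|}\,\mathbf j!$. The coefficients of the Legendre polynomials on $[0,1]$ grow at most exponentially in the degree, so $\sum c_{\mathbf j}^2\le K^n\int_Cg^2$. For large $t$ it follows that
$$\|g\|_H^2\le(Kn)^{dn}\int_Cg^2\le t\int_Cg^2.$$

We use the trace argument of optimal design [9]. Let $(e_i)$ be a basis of this space that is orthonormal for $\|\cdot\|_t$. By (2.1), $\sum_ie_i^2\le\sigma_t^2$, and hence
$$n^d=\sum_i\|e_i\|_t^2\le(t+t/\sigma^2)\max_C\sigma_t^2.$$
Apply Lemma 4.4 with $U=C$, $v=cD_t/t$, $\beta^2=2\log D_t$ and $a=\sigma\beta$. For large $t$ we have $a\ge1$, $\pi\ge\frac12e^{-t/D_t}$ and $a^2/v\le K\Lambda_t^{\rm SE}$. Both claims follow. ∎

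The following corollary states the results in the high-probability form of (1.2). Write $\Lambda_t$ for $\Lambda_t(\sigma)$ or $\Lambda_t^{\rm SE}$, according to the kernel.

**Corollary 4.6.** For large $t$ and every $\delta\in(0,1)$, GP-EI satisfies
$$\mathbb P\big(r_t\le\delta^{-1}e^{-c\Lambda_t}\big)\ge1-\delta.$$
For fixed $\sigma>0$, it satisfies $-\log\mathbb P(r_t>0)\asymp-\log\mathbb E\rho_t\asymp\Lambda_t$, and no policy has exponents of larger order.

*Proof.* The first claim is Markov's inequality. Since $\epsilon_i$ is independent of $(f,x_i)$, we have $\mathbb P(0<y_i-f^*\le q)\le q/\sigma$. Hence $\mathbb P(r_t>0)\le\mathbb E\rho_t/q+tq/\sigma$ for every $q>0$. Optimizing over $q$ gives $\mathbb P(r_t>0)\le2(t\,\mathbb E\rho_t/\sigma)^{1/2}$. Theorems 4.2, 4.3 and 4.5 complete the proof. ∎

**Remark 4.7.** Like (1.2), these results concern the best observed value. They do not bound $f(x)-f^*$ at the point that produced that value. At a fixed noise level, they quantify how reliably $y_t^+$ is a lower bound for $f^*$. As $\sigma\to0$, the measure $r_t$ becomes the usual simple regret, and Theorem 4.1 does not deteriorate in this limit.

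## 5. Illustrations of theory

The table compares the rates for $\nu=5/2$, with logarithmic factors omitted from (1.2).

| Dimension | Bound (1.2) on $r_t$ | $-\log\mathbb E\rho_t$, fixed $\sigma>0$ | $-\log\sup_{\sigma\le\bar\sigma}\mathbb E\rho_t$ |
|---|---|---|---|
| $d=1$ | $t^{-5/12}$ | $\asymp t^{5/6}\log t$ | $\asymp(t\log t)^{5/11}$ |
| $d=5$ | $t^{-1/4}$ | $\asymp t^{1/2}\log t$ | $\asymp(t\log t)^{1/3}$ |

For $\sigma=t^{-\zeta}$ with $\zeta>0$, Theorems 4.2 and 4.5 give
$$\lim_{t\to\infty}\frac{\log(-\log\mathbb E\rho_t)}{\log t}=\max\Big\{\frac{1-2\theta\zeta}{1+\theta},\ \frac1{2+\theta}\Big\}.$$
The regime changes at $\zeta=1/(2\theta(2+\theta))$, and the construction in Theorem 4.5 shows why. At larger noise levels, the hard objectives are flat, relative to the noise, over the whole domain. At smaller noise levels such objectives are too unlikely, and the hard objectives are flat only in a small well around the minimum.

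## 6. Conclusions

The polynomial error bounds of [15] for noisy GP-EI can be replaced by stretched-exponential bounds whose exponents have the best order attainable by any policy. For Matérn kernels this holds in every dimension, for every smoothness, and at all noise levels between $e^{-\Lambda_t(0)}$ and $\bar\sigma$.

Three questions are not settled here. Below $\sigma=e^{-\Lambda_t(0)}$, including $\sigma=0$, the upper bound holds but we do not claim that it is sharp. For the SE kernel we treat only a fixed noise level. Finally, the constants in the upper and lower exponents are not matched.
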